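# What Training Certifies for Free: Almost-Sure Convexity at the End of Analytic Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical guarantee that gradient methods avoid a saddle requires a negative Hessian eigenvalue at that saddle. Deep networks have many saddles without one. This paper proves a guarantee with no nondegeneracy assumption. For every real-analytic objective $J$ and almost every initialization whose gradient flow converges, the limit is a generic point of a manifold of critical points, and the Hessian along the run splits accordingly. Its tangential eigenvalues are $O(|\nabla J|)$, and all others are at least $c/t$. In particular, negative curvature is integrable in time.

Three consequences follow for almost every convergent run. In deep analytic networks wider than the sample size, the residual is orthogonal to a family of path features, which gives global optimality for tensor trains and for nonlinear networks with input-gated skips. A factorized linear block without a bottleneck is trained to stationarity in its product, at any depth and inside any analytic network. Finally, the derivatives of the run with respect to its initialization and generic data stay bounded. The proof combines the recent non-oscillation theorem for gradient trajectories with a frequency inequality for pairs of runs.

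## 1. Introduction

When training stalls at a point with zero gradient and positive semidefinite Hessian, the point may be a minimum. It may also be a saddle whose descent directions require several layers to move together. Yeganegi, Eamaz and Soltanalian (2026) address this ambiguity by running explicit challengers against the checkpoint. They show that passing the challenges has global meaning only when a separate coverage condition holds. A prior question remains:

> *What does the convergence of a randomly initialized run already certify, before any challenger is executed?*

### 1.1 Reading curvature along the run

The usual answer is that the limit is almost surely not a strict saddle. This says nothing about the origin of a bias-free tanh network with three or more layers, where the Hessian vanishes.

The missing information is in the Hessian *along the run*, at the scale $1/t$. For every analytic $J$, almost every convergent run eventually satisfies

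$$\nabla^2J(\theta_t)\succeq -C\,|\nabla J(\theta_t)|\,I,$$

and its curvature is at least $c/t$ in directions transverse to a manifold of critical points. Hence every direction that is flat along the run becomes tangent to that manifold. The first-order conditions can then be differentiated along such directions repeatedly, producing optimality conditions of arbitrarily high order.

### 1.2 Main results

| Question | Mathematical object | Conclusion for almost every convergent run |
|---|---|---|
| What curvature does training end in? | limit of $t\nabla^2J(\theta_t)$ | convexity across a critical manifold (Theorem 1) |
| Which degenerate saddles can attract it? | nearby Hessian signatures | only those with transversally convex points nearby (Corollary 2) |
| What coverage is automatic in wide networks? | path features | residual orthogonality and global optimality (Theorem 8, Corollary 9) |
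| Can depth conceal a better linear block? | gradient in the product | only behind a saturated bottleneck (Theorem 10) |
| Is the run stable to first order? | derivatives of the flow | they stay bounded (Theorem 11) |

### 1.3 Organization

Section 3 states the main theorem and the results it imports. Sections 4 and 5 prove it. Section 6 gives the applications, two of which are proved in the appendices.

## 2. Related Work and Positioning

### 2.1 Saddle avoidance and local curvature

Lee et al. (2016) and Panageas and Piliouras (2017) derive almost-sure avoidance of strict saddles from the center-stable manifold theorem. Nesterov and Polyak (2006) and Anandkumar and Ge (2016) reach second- and third-order stationary points with specially designed algorithms. Morse–Bott structure near minima is usually assumed or deduced from an equivalent hypothesis (Rebjock and Boumal, 2024). Arbel and Mairal (2022) assume a parametric version in order to differentiate through training. Theorem 1 derives an asymptotic version from analyticity and random initialization.

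### 2.2 Tame gradient dynamics

Łojasiewicz (1984) proved that bounded analytic gradient trajectories converge. Kurdyka, Mostowski and Parusiński (2000) proved that their secants converge and stated the stronger finiteness conjecture. That conjecture was recently proved by Ding (2026), and for o-minimal potentials in arXiv:2612.33902. It is an essential input here. Grandjean (2011) studied limiting Hessian directions along one non-oscillating trajectory. These results concern individual trajectories and do not distinguish typical ones from exceptional ones.

### 2.3 Deep linear and wide networks

Deep linear networks have non-strict saddles (Kawaguchi, 2016). Without bottlenecks, they have no spurious local minima for convex losses (Laurent and von Brecht, 2018). For the squared loss, Chitour, Liao and Couillet (2023) conjectured almost-sure global convergence and proved it for one hidden layer. Bah et al. (2022) proved convergence to a minimizer at some rank. Wide nonlinear networks have descent paths to global minima (Nguyen, 2019), yet can have suboptimal local minima (Ding, Li and Sun, 2022).

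### 2.4 Borrowed ideas and their new roles

| Origin | Borrowed idea | Role here |
|---|---|---|
| Agmon and Nirenberg (1967); Almgren's frequency | near-monotone Rayleigh quotients | applied to two nonlinear runs through their Bregman divergences |
| Kurdyka and Parusiński (2006) | quasi-convex decomposition | applied to the graph of $t\nabla J$, so that eigenvalues of very different sizes are handled together |
| Stable manifold theory | invariant cones | used at a rate that tends to zero, with no invariant manifold |
| Laurent and von Brecht (2018) | successive loss-preserving moves | shown to constrain typical limits of training, and not only local minima |

## 3. The Curvature Certificate

### 3.1 Setting and statement

Let $J$ be real analytic on an open set $\Omega\subset\mathbb R^d$. A *run* solves $\theta_t'=-\nabla J(\theta_t)$. It is *convergent* if it tends to a point $\theta^*\in\Omega$ as $t\to\infty$. By Łojasiewicz's theorem, every run confined to a compact subset of $\Omega$ is convergent. A convergent run has finite length, and $|\theta_t-\theta^*|\le t^{-\alpha}$ for some $\alpha>0$ and all large $t$.

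Write $H=\nabla^2J$ and $H_t=H(\theta_t)$. "Almost every" refers to Lebesgue measure on $\theta_0$. "Subanalytic" means globally subanalytic. This class includes semialgebraic sets and the zero set of an analytic map within a compact box.

**Theorem 1 (Almost-sure transverse convexity).** *Fix a countable family $\mathcal A$ of subanalytic sets. For almost every convergent run there are constants $c,C>0$ and an analytic manifold $\Sigma\ni\theta^*$ of critical points, of some dimension $k$, such that:*

1. *Every member of $\mathcal A$ containing $\theta^*$ contains a neighborhood of $\theta^*$ in $\Sigma$.*
2. *For large $t$, $k$ eigenvalues of $H_t$ have absolute value at most $C|\nabla J(\theta_t)|=o(1/t)$. The other $d-k$ eigenvalues are at least $c/t$.*
3. *The spectral subspace of the first group converges to $T_{\theta^*}\Sigma$.*

**Corollary 2 (Working rules).** *For the runs in Theorem 1:*

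- *(a) $H_t\succeq-C|\nabla J(\theta_t)|I$ for large $t$. Hence the negative part of $\lambda_{\min}(H_t)$ is integrable.*
- *(b) If $v_t\to v$ and $\limsup t\langle H_tv_t,v_t\rangle\le0$ along a sequence $t\to\infty$, then $v\in T_{\theta^*}\Sigma$.*

*Both rules also hold for the Hessian computed in any analytic chart at $\theta^*$. Moreover, if a subanalytic set $A$ contains the limits of a positive measure of runs, then $H$ has at least $d-\dim A$ positive eigenvalues at points arbitrarily close to $A$.*

*Proof.* Rule (a) follows from item 2 and finite length. For (b), let $v_t^\perp$ be the component of $v_t$ in the second spectral group. Then $t\langle H_tv_t,v_t\rangle\ge c|v_t^\perp|^2-o(1)$, so item 3 applies. A change of chart alters the Hessian form by $O(|\nabla J|)$. For the last claim, include $A$ in $\mathcal A$, so that $k\le\dim A$. ∎

Both scales in the theorem are sharp. For $J=\theta^3/3$ and $\theta_0>0$, one has $H_t\sim2/t$. This example also shows that the limit need not be a local minimum. For $J=(|\theta|^2-1)^2$ on $\mathbb R^2$ and $0<|\theta_0|<1$, the tangential eigenvalue is $-|\nabla J|/|\theta|$. The null set is needed too: the run of $J=\theta_1\theta_2\theta_3$ from $(1,1,1)$ has the eigenvalue $-1/(1+t)$.

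### 3.2 Imported results

The proof uses four facts.

- **(T1)** Subanalytic sets form an o-minimal structure. They are closed under first-order definitions and admit choice functions. A subanalytic map is analytic on each piece of a finite partition into analytic manifolds. Relative boundaries have lower dimension (van den Dries and Miller, 1996).
- **(T2)** There is $M=M(q)$ such that every subanalytic $G\subset\mathbb R\times\mathbb R^q$ has a finite subanalytic partition with the following property. Any two points in the fiber of a piece over $t\in\mathbb R$ are joined within that fiber by a piecewise smooth path of length at most $M$ times their distance (Kurdyka and Parusiński, 2006).
- **(T3)** Finitely many subanalytic sets admit a compatible finite Verdier stratification. If $z_0$ lies in a stratum $Z$ and in the closure of a stratum $Y$, then for $z\in Z$ and $y\in Y$ near $z_0$, every unit vector of $T_zZ$ is within $C|y-z|$ of $T_yY$ (Verdier, 1976; Loi, 1998).
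- **(T4)** A convergent trajectory of an analytic gradient eventually stays inside, or eventually stays outside, each subanalytic set (Ding, 2026; arXiv:2612.33902).

Choose a *countable* family of subanalytic sets as follows. Start from $\mathcal A$, the semialgebraic sets defined over $\mathbb Q$, and the graphs of $J$ over compact rational boxes in $\Omega$. Close the family under first-order definitions and under one choice of each object supplied by (T1)–(T3). Countably many rounds suffice. Call the resulting sets *definable*.

Fix a convergent run and a compact rational box $K\subset\Omega$ with $\theta^*$ in its interior. A *corridor* is a definable set $U\subset[1,\infty)\times K$ that contains $(t,\theta_t)$ for all large $t$. Finite intersections of corridors are corridors.

**Lemma 3 (Observables along a run).** *The curve $(t,\theta_t)$ eventually stays inside or outside each subanalytic set. Every subanalytic function $g$ evaluated along it is eventually smooth and monotone. If $g$ is bounded along it, then*

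$$tg'\to0,\qquad |tg'|\le|g|+1/t\quad\text{for large }t.\tag{1}$$

*In particular, $t|\nabla J(\theta_t)|\to0$.*

*Proof.* The curve $(\theta_t,1/t)$ is a gradient trajectory of $J(\theta)+s^3/3$, so (T4) gives the first claim. The tail therefore lies in one manifold on which $g$ is analytic. The derivative $g'$ is again a subanalytic function of $(t,\theta_t)$, so its sign is eventually constant. If $g$ is bounded, then $g'$ is integrable, and the monotone function $tg'$ must tend to zero.

For the second bound, assume $g\ge0$. If $tg$ is bounded, then $(tg)'=o(1/t)$, and we use $tg'=(tg)'-g$. Otherwise $tg$ increases, so $tg'\ge-g$. This suffices unless $g'>0$, in which case $g$ has a positive limit while $tg'\to0$. ∎

## 4. Comparing Two Runs

This section shows that the difference of any two runs in a suitable corridor approximately obeys one fixed linear law.

Choose definable orthonormal eigenvectors $u_i(\theta)$ of $H(\theta)$ on $K$, with eigenvalues $\lambda_1\le\dots\le\lambda_d$. By Lemma 3, the limits

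$$\bar u_i=\lim u_i(\theta_t),\qquad a_i=\lim t\lambda_i(\theta_t)\in[-\infty,\infty]$$

exist. Set

$$P=\sum_{|a_i|<\infty}\bar u_i\bar u_i^\top,\qquad Q=I-P,\qquad S=\sum_{|a_i|<\infty}a_i\bar u_i\bar u_i^\top.$$

Define the Bregman divergence and its drift under motion of the base point:

$$V(\theta,\delta)=J(\theta+\delta)-J(\theta)-\langle\nabla J(\theta),\delta\rangle,\qquad \Gamma(\theta,\delta)=-\langle\nabla_\theta V,\nabla J(\theta)\rangle.$$

### 4.1 Two estimates on a corridor

**Lemma 4 (Drift bound).** *There are a corridor $U_0$ and a constant $C_0$ such that, whenever $(t,\theta)\in U_0$ and $\theta+\delta\in K$,*

$$t^2|\Gamma|\le C_0\bigl(t|V|+t|\delta||\nabla_\delta V|+|\delta|^2\bigr).\tag{2}$$

*Proof.* Let $C_1=\sup_K\|D^3J\|$, and take an integer $C_0\ge3+C_1$. The set $U_0$ of pairs $(t,\theta)$ for which (2) holds for every admissible $\delta$ is definable.

Suppose it is not a corridor. By Lemma 3 and definable choice, there is a definable violating vector $\delta(t)=r(t)e(t)$ for all large $t$, with $r>0$ and $|e|=1$. Put

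$$v(\theta,r,e)=\frac{V(\theta,re)}{r^2}=\int_0^1(1-s)\langle H(\theta+sre)e,e\rangle\,ds.$$

This function is bounded, and

$$|\partial_rv|\le C_1,\qquad r|\partial_rv|\le\frac{|\nabla_\delta V|}{r}+2|v|,\qquad \nabla_ev=\frac{\nabla_\delta V}{r}.$$

Along the run, $v'=\Gamma/r^2+(\partial_rv)r'+\langle\nabla_ev,e'\rangle$. Apply (1) to $v$, $r$ and the coordinates of $e$. For large $t$,

$$\frac{t^2|\Gamma|}{r^2}\le(t|v|+1)+|\partial_rv|(tr+1)+\frac{t|\nabla_\delta V|}{r}\le3t|v|+\frac{2t|\nabla_\delta V|}{r}+1+C_1.$$

Thus $\delta(t)$ satisfies (2), a contradiction. ∎

**Lemma 5 (Secant bound).** *For every $\varepsilon\in(0,1)$ there is a corridor $U$ with the following property. If $(t,\theta),(t,\tilde\theta)\in U$, then $\delta=\tilde\theta-\theta$ and $w=t(\nabla J(\tilde\theta)-\nabla J(\theta))$ satisfy*

$$\max\{|Q\delta|,\ |Pw-S\delta|\}\le\varepsilon(|\delta|+|w|),\tag{3}$$

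$$\bigl|tV(\theta,\delta)-\tfrac12\langle S\delta,\delta\rangle\bigr|\le\varepsilon(|\delta|^2+|w|^2).\tag{4}$$

*Proof.* Let $R(x,y)=(Qx,Py-Sx)$. The graph of $tH_t$ has the orthonormal basis $(\cos\psi_i\,u_i,\ \sin\psi_i\,u_i)$, where $\psi_i=\arctan(t\lambda_i)$. This basis converges to a basis of $\ker R$.

Take $M=M(2d)\ge1$ from (T2), and put $\varepsilon'=\varepsilon/(2M^2)$. A small rational neighborhood of $\ker R$ in the Grassmannian defines a corridor $U'$ on which

$$|R(x,tH(\theta)x)|\le\varepsilon'|(x,tH(\theta)x)|\quad\text{for all }x.$$

Apply (T2) to $\{(t,\theta,t\nabla J(\theta)):(t,\theta)\in U'\}$. One piece contains the tail of the run. Let $U$ be its projection to the variables $(t,\theta)$.

Join the two given points within the fiber of that piece, and subtract the starting point. This gives a path $(\delta_s,w_s)$ from $0$ to $(\delta,w)$ of length $\ell\le M|(\delta,w)|$. Its tangents lie in graphs of $tH$ over $U'$. Hence $|R(\delta_s,w_s)|\le\varepsilon'\ell$ and $\int|Q\,d\delta_s|\le\varepsilon'\ell$. The first bound gives (3). For (4), write

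$$tV=\int\langle w_s,d\delta_s\rangle=\int\langle S\delta_s,d\delta_s\rangle+\int\langle Pw_s-S\delta_s,d\delta_s\rangle+\int\langle w_s,Q\,d\delta_s\rangle.$$

The first term equals $\frac12\langle S\delta,\delta\rangle$. Each of the others has absolute value at most $\varepsilon'\ell^2$. ∎

### 4.2 The frequency barrier

Estimate (3) is useful only if $|w|$ can be controlled by $|\delta|$. This is not automatic, because $tH$ may be unbounded. The dynamics supplies the control.

For two distinct runs, define $\delta(t)$ and $w(t)$ as in Lemma 5. Uniqueness of solutions gives $\delta(t)\ne0$. Their *frequency* is $\nu=\langle\delta,w\rangle/|\delta|^2$. Put $L=\|S\|+1$.

**Proposition 6 (Linear law for pairs).** *There is $C$ such that, for every small $\varepsilon>0$, some corridor has the following property. For any two distinct runs that stay in it for all $t\ge T$:*

1. *$\nu(t)>-L$ for all $t\ge T$.*
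2. *If $\nu(T)\le L$, then for all $t\ge T$,*

$$|\delta(2t)-2^{-S}P\delta(t)|\le C\sqrt\varepsilon\,|\delta(t)|.\tag{5}$$

*Proof.* Intersect the corridors of Lemmas 4 and 5. All constants below are independent of $\varepsilon$ and of the pair. A dot denotes differentiation in $\tau=\log t$, so

$$\dot\delta=-w,\qquad \frac{d}{d\tau}\log|\delta|=-\nu.$$

Set $\omega^2=|w|^2/|\delta|^2-\nu^2\ge0$.

Let $V,\Gamma$ be evaluated at $(\theta,\delta)$, and $\tilde V,\tilde\Gamma$ at $(\tilde\theta,-\delta)$. Then $tV+t\tilde V=\langle\delta,w\rangle$. Also

$$\frac{d}{d\tau}(tV)=tV+t^2\Gamma-|w|^2,$$

and the same identity holds with tildes. Therefore

$$\dot\nu=-2\omega^2+\nu+\frac{t^2(\Gamma+\tilde\Gamma)}{|\delta|^2}.$$

Both base points lie in the corridor, so (2) and (4) apply to both. They bound the last term by

$$2C_0\bigl(\tfrac12\|S\|+\varepsilon(1+\nu^2+\omega^2)+|\nu|+\omega+1\bigr).$$

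For $\varepsilon\le1/(4C_0)$, Young's inequality gives

$$\dot\nu\le-\omega^2+C(1+|\nu|+\varepsilon\nu^2).\tag{6}$$

Adding the two instances of (4) gives $|\nu|\le\|S\|+2\varepsilon(1+\nu^2+\omega^2)$. At $|\nu|=L$, this forces $\omega^2\ge1/(2\varepsilon)-1-L^2$. Thus, for small $\varepsilon$, (6) yields $\dot\nu<0$ whenever $\nu=\pm L$. Neither level can be crossed upward.

If $\nu\le-L$ at some time, then $|\delta|$ grows at least like $t^L$ from then on. This is impossible in $K$, which proves item 1.

Now suppose $\nu(T)\le L$, so that $|\nu|\le L$ for all $t\ge T$. On $I=[\log t,\log2t]$, the norm $|\delta|$ stays within a factor $2^L$ of $|\delta(t)|$. Integrating (6) gives $\int_I\omega^2\,d\tau\le C$. Hence

$$\int_I|w|^2\,d\tau\le C|\delta(t)|^2.\tag{7}$$

By (3), $P\dot\delta=-SP\delta+O(\varepsilon(|\delta|+|w|))$. Variation of constants and (7) give

$$|P\delta(2t)-2^{-S}P\delta(t)|\le C\varepsilon|\delta(t)|.$$

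By (3) and (7) again, $\|Q\delta\|_{L^2(I)}\le C\varepsilon|\delta(t)|$. Thus

$$\sup_I|Q\delta|^2\le\frac1{|I|}\int_I|Q\delta|^2\,d\tau+2\int_I|Q\delta||w|\,d\tau\le C\varepsilon|\delta(t)|^2.$$

The last two displays prove (5). ∎

## 5. Why the Exceptional Runs Are Null

### 5.1 The critical manifold and its small eigenvalues

Let $\Sigma\subset K$ be a definable analytic manifold of least dimension $k$ containing $\theta^*$. If a definable set $A$ contains $\theta^*$, then $\theta^*$ cannot lie in the relative boundary of $A\cap\Sigma$, since that boundary has lower dimension. So $A$ contains a neighborhood of $\theta^*$ in $\Sigma$.

This proves item 1 of Theorem 1. Applying it to the critical set, we may shrink $\Sigma$ so that it consists of critical points.

**Lemma 7 (Lifting generic directions).** *Let $\gamma(t)$ be a curve that eventually stays inside or outside each definable set. Let $\Psi=(\pi,\psi)$ be a definable analytic map into $\mathbb R^k\times\mathbb R^q$, defined on an open set containing its tail. Suppose $\psi(\gamma(t))\to0$, and $\pi(\gamma(t))$ tends to a point lying in no definable set of dimension less than $k$. Then, for large $t$ and every unit $e\in\mathbb R^k$, some vector $v$ satisfies*

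$$|D\Psi(\gamma(t))v-(e,0)|\le C|\psi(\gamma(t))|.$$

*Proof.* Let $Y$ be a definable manifold of least dimension containing the tail of $\Psi\circ\gamma$. Some definable manifold $X\subset\Psi^{-1}(Y)$ contains the tail of $\gamma$. By Sard's theorem, the critical values of $\Psi:X\to Y$ form a definable set of lower dimension, which the tail avoids. Hence the range of $D\Psi(\gamma(t))$ contains the tangent space of $Y$.

Take a Verdier stratification compatible with $Y$ and $\mathbb R^k\times\{0\}$. The stratum containing the tail is open in $Y$. The stratum containing its limit is open in $\mathbb R^k\times\{0\}$. Apply (T3) to the points $\Psi(\gamma(t))$ and $(\pi(\gamma(t)),0)$. If the two strata coincide, the claim holds with zero error. ∎

Choose a coordinate projection $\pi:\mathbb R^d\to\mathbb R^k$ that is a local diffeomorphism on $\Sigma$ at $\theta^*$. The point $\pi\theta^*$ lies in no lower-dimensional definable set, because the preimage of such a set would contain a neighborhood in $\Sigma$.

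Apply Lemma 7 with $\psi=\nabla J$ to each basis vector $e$. The resulting vectors satisfy $|\pi v-e|+|H_tv|\le C|\nabla J(\theta_t)|$. For large $t$, they span a $k$-dimensional space on which $|H_tv|\le C|\nabla J(\theta_t)||v|$. The min–max principle for $H_t^2$ shows that

$$\text{at least }k\text{ eigenvalues of }H_t\text{ are }O(|\nabla J(\theta_t)|).\tag{8}$$

By Lemma 3, at least $k$ of the limits $a_i$ are therefore zero.

### 5.2 Completion of the proof of Theorem 1

Let $E$ be the span of those $\bar u_i$ with $a_i=a_1$, and let $m=\dim E$. Call the run *exceptional* if

$$a_1<0,\qquad\text{or}\qquad a_1=0\ \text{ and }\ E\not\subset T_{\theta^*}\Sigma.$$

For any other run, all $a_i$ are nonnegative and at most $k$ of them vanish. Together with (8), this gives items 2 and 3. It remains to show that exceptional runs are null.

For a definable set $U$ and an integer $T\ge1$, let $B(U,T)$ be the set of time-$T$ positions of runs that stay in $U$ for all $t\ge T$. This set is co-analytic, hence Lebesgue measurable.

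**Claim.** *Every exceptional run has a corridor $U$ such that $B(U,T)$ is null for every $T$.*

The claim suffices. There are only countably many pairs $(U,T)$, and the time-$T$ flow map is a local diffeomorphism.

*Choice of corridor.* Let $\Pi$ be the orthogonal projection onto $E$. For a small $\eta\in(0,1)$, fixed below, define the cone

$$\mathcal C=\{x:|x-\Pi x|\le\eta|\Pi x|\}.$$

If $a_1$ is finite, the symmetric matrix $2^{-S}P$ equals $2^{-a_1}I$ on $E$ and has strictly smaller norm on $E^\perp$. So, for small enough $\varepsilon$, estimate (5) implies

$$\delta(t)\in\mathcal C\quad\Longrightarrow\quad\delta(2t)\in\mathcal C,\qquad|\Pi\delta(2t)|\ge2^{-a_1-\eta}|\Pi\delta(t)|.\tag{9}$$

Take the corridor of Proposition 6 for such an $\varepsilon$. Using rational neighborhoods of the limits, shrink it so that throughout $U$:

- the space $E(\theta)=\operatorname{span}(u_1(\theta),\dots,u_m(\theta))$ lies in $\mathcal C$;
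- $t\lambda_m(\theta)<L$ if $a_1$ is finite, and $t\lambda_m(\theta)<-L$ if $a_1=-\infty$;
- $\operatorname{dist}(\theta,\Sigma')\le t^{-\alpha}$.

Here $\alpha>0$ is a rational convergence exponent for the run. The set $\Sigma'$ is a definable neighborhood of $\theta^*$ in $\Sigma$ whose unit secants are within $\eta$ of $T_{\theta^*}\Sigma$.

Suppose $B=B(U,T)$ has positive measure, and take a density point $y_0\in B$. By continuity, the strict upper bound on the form $T\,H$ restricted to $E(y_0)$ persists on a ball around $y_0$. By Fubini's theorem, some affine plane parallel to $E(y_0)$ meets $B$ within this ball in a set $B_0$ of positive $m$-dimensional measure.

For distinct $y,\tilde y\in B_0$, the frequency $\nu(T)$ is the average Rayleigh quotient of $T\,H$ along the segment joining them. It therefore obeys the same upper bound.

*Case $a_1=-\infty$.* Here $\nu(T)<-L$, contrary to Proposition 6.

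In the other cases, $\nu(T)<L$. Iterating (9) gives, at the times $t=2^jT$,

$$\delta(t)\in\mathcal C,\qquad|\delta(t)|\ge c\,t^{-a_1-\eta}|y-\tilde y|,\tag{10}$$

with $c>0$ independent of the pair and of $j$.

*Case $-\infty<a_1<0$.* With $\eta<-a_1$, (10) contradicts the boundedness of $K$.

*Case $a_1=0$.* The space $F=E\cap T_{\theta^*}\Sigma$ has dimension at most $m-1$. Choose $\kappa$ such that

$$\operatorname{dist}(x,F)\le\kappa\bigl(\operatorname{dist}(x,E)+\operatorname{dist}(x,T_{\theta^*}\Sigma)\bigr)\quad\text{for all }x.$$

Take $\eta<\min\{1/(6\kappa),\ \alpha/(2m)\}$.

For large $t=2^jT$, a maximal $t^{-\alpha+2\eta}$-separated subset of $B_0$ has at least $c\,t^{(\alpha-2\eta)m}$ points. By (10), their time-$t$ positions are $c\,t^{-\alpha+\eta}$-separated. These positions also lie within $t^{-\alpha}$ of $\Sigma'$.

Each difference $\delta$ is therefore within $2\eta|\delta|$ of $T_{\theta^*}\Sigma$ and within $\eta|\delta|$ of $E$. Its projection onto $F$ has length at least $|\delta|/2$. A bounded subset of $F$ contains at most $Ct^{\alpha(m-1)}$ points separated in this way. Since $(\alpha-2\eta)m>\alpha(m-1)$, this is a contradiction.

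The claim, and with it Theorem 1, follows. ∎

## 6. Coverage That Training Supplies

Item 1 of Theorem 1 will be used in the following form.

> **Differentiation rule.** Fix countably many analytic maps in advance. For almost every convergent run, any of them that vanishes at $\theta^*$ has zero derivative along $T_{\theta^*}\Sigma$.

To see this, put their zero sets within rational boxes into $\mathcal A$.

### 6.1 Path features in wide nonlinear networks

Fix input vectors $h_0(1),\dots,h_0(n)$. Hidden layer $l\in\{1,\dots,N-1\}$ has $m_l$ units and computes

$$z_l(i)=W_lh_{l-1}(i),\qquad h_{lj}(i)=\sigma_{li}(z_{lj}(i)).$$

Here $z_{lj}(i)$ is the block of $z_l(i)$ read by unit $j$. The scalar function $\sigma_{li}$ is analytic and may depend on the sample. This covers ordinary smooth activations and gated units.

The output is $z_N(i)=W_Nh_{N-1}(i)$, and $J=\ell(z_N(1),\dots,z_N(n))$ with $\ell$ analytic. Write

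$$r_i=\partial\ell/\partial z_N(i),\qquad g_{lj}(i)=\nabla\sigma_{li}(z_{lj}(i)).$$

**Theorem 8 (Path coverage).** *Suppose every $m_l>n$. For almost every convergent run, each hidden layer has a set $S_l$ of at least $m_l-n$ units such that, at the limit,*

$$\sum_{i=1}^nr_i\otimes g_{N-1,j_{N-1}}(i)\otimes\cdots\otimes g_{1,j_1}(i)\otimes h_0(i)=0\tag{11}$$

*for every choice of $j_l\in S_l$.*

*Proof.* At each time, choose an $(m_l-n)$-dimensional subspace orthogonal to $h_l(1),\dots,h_l(n)$. Along a sequence of times, these subspaces converge to a subspace $\mathcal N_l$. Let $S_l$ be the set of coordinates that do not vanish identically on $\mathcal N_l$. Then $|S_l|\ge m_l-n$.

If $p_t$ lies in the time-$t$ subspace, then moving $W_{l+1}$ along $qp_t^\top$ leaves $J$ constant, for any vector $q$. By Corollary 2(b), the direction $\delta W_{l+1}=qp^\top$ lies in $T_{\theta^*}\Sigma$ for all $p\in\mathcal N_l$.

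Let $b_l(i)$ be the backpropagated gradient at $z_l(i)$. Thus $b_N(i)=r_i$, and

$$b_{lj}(i)=\langle W_{l+1}e_j,b_{l+1}(i)\rangle\,g_{lj}(i),$$

where $e_j$ is the $j$th coordinate vector. Fix a path, and put $f_1(i)=h_0(i)$ and $f_{l+1}(i)=g_{l,j_l}(i)\otimes f_l(i)$. We prove by induction that $\sum_ib_l(i)\otimes f_l(i)=0$ at $\theta^*$.

For $l=1$, this is stationarity in $W_1$. Given the identity for $l$, its $j_l$th block reads

$$\sum_i\langle W_{l+1}e_{j_l},b_{l+1}(i)\rangle f_{l+1}(i)=0.$$

Choose $p\in\mathcal N_l$ with $p_{j_l}\ne0$, and apply the differentiation rule along $\delta W_{l+1}=qp^\top$. This move changes no preactivation, so it changes neither $b_{l+1}$ nor $f_{l+1}$. Hence

$$p_{j_l}\sum_i\langle q,b_{l+1}(i)\rangle f_{l+1}(i)=0\quad\text{for all }q.$$

This is the identity for $l+1$. The case $l=N$ is (11). ∎

Whenever the path features span $\mathbb R^n$, (11) forces every $r_i$ to vanish. An architectural choice can ensure this at all weights.

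**Corollary 9 (Global optimality at width $n+1$).** *Let $h_0(i)=\bar x_i=(1,x_i)$, and give every unit an input-gated skip:*

$$\sigma_{li}(z,z')=\sigma(z)+\langle z',\bar x_i\rangle,\qquad\sigma\text{ analytic}.$$

*Suppose every $m_l>n$ and $\ell$ is convex. Assume either that the tensors $\bar x_i^{\otimes N}$ are linearly independent, or that $\sigma=0$, which gives a tensor train. Then almost every bounded run converges to a global minimizer.*

*Proof.* Each $g_{lj}(i)$ contains $\bar x_i$ as a block, so (11) gives $\sum_ir_i\otimes\bar x_i^{\otimes N}=0$. In the first case, all $r_i$ vanish and convexity applies. In the second case, every network output is a linear function of $\bar x_i^{\otimes N}$. The identity is then the optimality condition for $\ell$ over the space of all such functions. ∎

Linear independence means that polynomials of degree at most $N$ interpolate on the inputs. It holds for all distinct inputs when $N\ge n-1$. It holds for generic inputs in $\mathbb R^p$ when $\binom{N+p}{p}\ge n$. There is no condition on the scale of the initialization.

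### 6.2 Factorized blocks of any depth

Let $W_j\in\mathbb R^{m_j\times m_{j-1}}$, and let $W=W_N\cdots W_1$. Suppose $J=\ell(W,\xi)$, where $\ell$ is analytic and $\xi$ collects any other trained parameters. The function $\ell$ need not be convex, so the block may sit inside a nonlinear network.

**Theorem 10 (Depth conceals no descent direction).** *For almost every convergent run, the limit satisfies*

$$\nabla_W\ell(W^*,\xi^*)=0\qquad\text{or}\qquad\operatorname{rank}W^*=\min_{0\le j\le N}m_j.$$

*If every hidden width is at least $\min(m_0,m_N)$, the first alternative holds. If in addition $\ell(\cdot,\xi^*)$ is convex, then $W^*$ minimizes it globally.*

The proof is in Appendix A. In the language of Yeganegi et al., the limit passes the exact refit challenge for the entire block without that challenge being run. When $\xi$ is absent, the theorem gives global optimality of almost every bounded run for any convex analytic loss, including deep matrix sensing and completion. The squared loss is the case conjectured by Chitour et al., who proved that all its runs are bounded under their assumptions.

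### 6.3 Sensitivity to initialization and data

**Theorem 11 (Bounded sensitivity).** *Let $J(\theta,y)$ be jointly analytic in the parameters $\theta$ and the data $y$. For almost every $y$ and almost every nonconstant convergent run of $J(\cdot,y)$,*

$$\sup_{t\ge0}\left(\left\|\frac{\partial\theta_t}{\partial\theta_0}\right\|+\left\|\frac{\partial\theta_t}{\partial y}\right\|\right)<\infty.$$

The proof is in Appendix B.

## 7. Discussion and Conclusion

Random initialization excludes much more than strict saddles. Almost every convergent analytic run ends in a region that is strictly convex across a manifold of critical points. Flat directions along the run thereby become optimality conditions at the limit. For wide input-gated networks, tensor trains and deep linear models without bottlenecks, these conditions give global optimality under convex losses.

The results concern gradient flow, analytic objectives and convergent runs. They do not cover fixed-step gradient descent, ReLU units or escape to infinity. In particular, they are consistent with the non-global ReLU staircase of Yeganegi et al. The constants depend on the run, so no uniform convergence time follows. Suboptimal local minima of general nonlinear networks can still attract training, and explicit challengers remain useful there. The only recent result used in the proofs is (T4).

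## Appendix A. Proof of Theorem 10

The case $N=1$ is immediate, so let $N\ge2$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity. Put $G=\nabla_W\ell$.

If $\operatorname{rank}W^*=m_0$, then $W_{N-1:1}$ is injective, and the stationarity condition $GW_{N-1:1}^\top=0$ gives $G=0$. The case $\operatorname{rank}W^*=m_N$ is symmetric. It remains to exclude limits with $G\ne0$ and $\operatorname{rank}W^*=\rho<\min_jm_j$.

### A.1 Reduction to a vanishing product

Consider a parameter point where $W$ has rank $\rho$. Choose a complement $V_0$ of $\ker W$ and a complement $K_N$ of $\operatorname{range}W$. The splittings

$$\mathbb R^{m_j}=W_{j:1}V_0\oplus W_{N:j+1}^{-1}(K_N)$$

give bases in which $W_j=\operatorname{diag}(I_\rho,Z_j)$. Near this point, write

$$W_j=g_j\begin{pmatrix}A_j&0\\0&Z_j\end{pmatrix}g_{j-1}^{-1},\qquad g_j=\begin{pmatrix}I&B_j\\C_j&I\end{pmatrix},\qquad C_0=0,\quad B_N=0.$$

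At the base point, the differential is

$$\delta W_j=\begin{pmatrix}\delta A_j&\delta B_jZ_j-\delta B_{j-1}\\\delta C_j-Z_j\delta C_{j-1}&\delta Z_j\end{pmatrix}.$$

This system is triangular and invertible, so the new variables form an analytic chart. In this chart,

$$W=g_N\operatorname{diag}(A_{N:1},Z)\,g_0^{-1},\qquad Z=Z_{N:1},$$

is a block LDU factorization. Thus $J=\hat\ell(Z,\zeta)$, where $\zeta$ collects all coordinates other than the $Z_j$, and $\operatorname{rank}W=\rho+\operatorname{rank}Z$. At a critical point, the derivatives in the other LDU factors vanish. Hence $G\ne0$ implies $\hat G:=\nabla_Z\hat\ell\ne0$.

Countably many such charts cover all points with $\rho<\min_jm_j$. We may therefore work in one chart, with the differentiation rule available for every matrix product below. Suppose $Z=0$ and $\hat G\ne0$ at the limit.

For almost every initialization, some minor of $W$ of order $\rho+1$ is nonzero at time zero. That minor is analytic in $t$, so $s_t:=\|Z(t)\|_{\rm op}>0$ along a sequence $t\to\infty$. We use only these times. Choose unit vectors $\alpha_t,\beta_t$ with $\alpha_t^\top Z\beta_t=s_t$.

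Suppose $a_t\to a$ and $b_t\to b$, with $a^\top\hat Gb\ne0$ at the limit. Along the curve

$$u\longmapsto(I\pm u\,a_t\alpha_t^\top)\,Z\,(I+u\,\beta_tb_t^\top),\tag{12}$$

the second derivative of $\hat\ell$ at $u=0$ is $\pm2s_t\,a_t^\top\hat G(t)b_t+O(s_t^2)$. For a suitable sign and large $t$, it is at most $-cs_t$.

### A.2 The end layers move tangentially

Choose constant vectors $a,b$ with $a^\top\hat Gb\ne0$. The straight line with direction

$$\delta Z_1=Z_1\beta_tb^\top,\qquad\delta Z_N=\pm a\alpha_t^\top Z_N$$

realizes (12), and this direction is bounded. Corollary 2(a) gives $s_t=O(|\nabla J|)=o(1/t)$.

For any fixed square matrix $D$, the Hessian form along $\delta Z_1=Z_1D$ is $O(s_t^2)=o(1/t)$. By Corollary 2(b), this direction is tangent to $\Sigma$ at the limit. The same holds for $\delta Z_N=DZ_N$.

### A.3 Two disjoint subproducts vanish

At the limit, let $j$ be the least index with $Z_{j:1}=0$, and let $j'$ be the greatest index with $Z_{N:j'}=0$. Then $X=Z_{j-1:1}$ and $Y=Z_{N:j'+1}$ are nonzero. We claim that, at the limit,

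$$Y^\top\hat GX^\top\ne0.\tag{13}$$

Suppose otherwise. The tangent moves of Section A.2 keep $Z=0$ and fix $\zeta$, so they leave $\hat G$ unchanged.

If $j>1$, differentiating along $\delta Z_1=Z_1D$ gives $Y^\top\hat GD^\top X^\top=0$ for all $D$. Hence $Y^\top\hat G=0$. This also holds when $j=1$, since then $X=I$.

If $j'<N$, differentiating the new identity along $\delta Z_N=DZ_N$ gives $Y^\top D^\top\hat G=0$ for all $D$. Hence $\hat G=0$. This also holds when $j'=N$. The contradiction proves (13).

If $j'\le j$, then $Y^\top\hat GX^\top=Z_{j:j'+1}^\top\nabla_{Z_j}J=0$. Therefore $j<j'$.

### A.4 A transverse direction of negative curvature

By (13), choose $p,q$ with $(Yq)^\top\hat G(X^\top p)\ne0$ at the limit. At time $t$, consider the direction $v_t$ given by

$$\delta Z_j=(Z_{j:1}\beta_t)p^\top,\qquad\delta Z_{j'}=\pm q(\alpha_t^\top Z_{N:j'}).$$

The line in this direction realizes (12) with $a_t=Y(t)q$ and $b_t=X(t)^\top p$. So the Hessian form is negative on $v_t$.

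By Corollary 2(b), a subsequential limit $v$ of $v_t/|v_t|$ is tangent to $\Sigma$. It has the form $\delta Z_j=xp^\top$ and $\delta Z_{j'}=qy^\top$, with $(x,y)\ne0$.

The derivatives of $Z_{j:1}$ and $Z_{N:j'}$ along $v$ are $xp^\top X$ and $Yqy^\top$. Both must vanish by the differentiation rule. Since $p^\top X\ne0$ and $Yq\ne0$, this forces $x=0$ and $y=0$, a contradiction. ∎

## Appendix B. Proof of Theorem 11

By Corollary 2(a) and Grönwall's inequality, the propagator of $x'=-H_tx$ from time $s$ to time $t$ is bounded uniformly over $0\le s\le t$. This bounds $\partial\theta_t/\partial\theta_0$.

Form the countable definable family for the joint function $J(\theta,y)$. Discard the null set of $y$ that lie in a definable set of less than full dimension. Apply Lemma 7 to the curve $(\theta_t,y)$ with

$$\pi=y,\qquad\psi=(\nabla_\theta J,\ |\nabla_\theta J|\,\theta).$$

Write $g_t=|\nabla_\theta J(\theta_t,y)|>0$. For a unit data direction $e$, the lemma gives a vector $(v_t,e_t)$ with

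$$e_t=e+O(g_t),\qquad H_tv_t+(\partial_y\nabla_\theta J)e_t=O(g_t).$$

The derivative of $|\nabla_\theta J|$ along this vector is therefore $O(g_t)$. The last component of $\psi$ then gives $g_tv_t=O(g_t)$, so $v_t$ is bounded. Choose $v_t$ subanalytically. By Lemma 3, it has finite length.

The vector $x_t=(\partial\theta_t/\partial y)e-v_t$ satisfies

$$x_t'=-H_tx_t+O(g_t)-v_t'.$$

The forcing is integrable and the propagator is bounded, so $x_t$ is bounded. ∎

## References

- S. Agmon and L. Nirenberg (1967). Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20.
- A. Anandkumar and R. Ge (2016). Efficient approaches for escaping higher order saddle points in non-convex optimization. *COLT*.
- M. Arbel and J. Mairal (2022). Non-convex bilevel games with critical point selection maps. *NeurIPS*.
- B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Inf. Inference* 11.
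- Y. Chitour, Z. Liao and R. Couillet (2023). A geometric approach of gradient descent algorithms in linear neural networks. *Math. Control Relat. Fields* 13. arXiv:1811.03568.
- Ding (2026). Non-oscillation of real analytic gradient trajectories. arXiv:2612.21513.
- T. Ding, D. Li and R. Sun (2022). Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.* 47.
- L. van den Dries and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- V. Grandjean (2011). On Hessian limit directions along non-oscillating gradient trajectories. arXiv:1103.0729.
- K. Kawaguchi (2016). Deep learning without poor local minima. *NeurIPS*.
- K. Kurdyka, T. Mostowski and A. Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152.
- K. Kurdyka and A. Parusiński (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43.
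- T. Laurent and J. von Brecht (2018). Deep linear networks with arbitrary loss: all local minima are global. *ICML*.
- J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht (2016). Gradient descent only converges to minimizers. *COLT*.
- T. L. Loi (1998). Verdier and strict Thom stratifications in o-minimal structures. *Illinois J. Math.* 42.
- S. Łojasiewicz (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna.
- Y. Nesterov and B. Polyak (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108.
- Q. Nguyen (2019). On connected sublevel sets in deep learning. *ICML*.
- *Non-oscillation of gradient trajectories for definable potentials* (2026). arXiv:2612.33902.
- I. Panageas and G. Piliouras (2017). Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. *ITCS*.
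- Q. Rebjock and N. Boumal (2024). Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*
- J.-L. Verdier (1976). Stratifications de Whitney et théorème de Bertini–Sard. *Invent. Math.* 36.
- F. Yeganegi, A. Eamaz and M. Soltanalian (2026). Training under challenge: executable certificates and challenge-closed optimality for neural networks. arXiv:2608.12655.
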